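# Exact Finite-Time Teleoperation in Contact with Passivity and Continuous Torques

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two fully actuated revolute robots that measure their positions exactly and exchange them without delay. We construct a controller with continuous, bounded torques that needs no velocities, no force sensors and no dynamic model. The teleoperator is passive up to an energy offset that can be made arbitrarily small. The two positions become identical in finite time, even while the human and the environment keep acting. This holds if the forces are bounded and Lipschitz in time, the velocities are bounded, and the force needed to link the robots eventually stays a margin below the coupling limit. For passive forces and with added damping, the last two conditions reduce to a static inequality, for every initial condition. One gain is adapted, and under these conditions it changes finitely many times. We also prove that the offset and the lack of a fixed gain bound are unavoidable. In particular, a controller that rejects a range of constant loads cannot, for all piecewise constant loads, be passive with bounded velocities and bounded, uniformly continuous torques.

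## I. Introduction

An ideal bilateral teleoperator acts as a rigid link. The local and the remote robot have the same position whatever the human and the environment do, and forces pass from one end to the other [2], [3]. It should also be passive, because passivity guarantees stable contact with unknown passive surroundings.

Proportional-plus-damping (P+d) schemes [4] replace the link by a spring. Torres, Aldana, Nuño and Cruz-Zavala [1] used fractional-power springs and dampers to make the position error vanish in finite time (FT), with continuous, bounded torques and without velocity measurements. Their FT result requires zero external forces and exact gravity cancellation. It therefore does not apply while the teleoperator is in use, since any load stretches the spring. They observe that sliding modes do better at the price of chattering, and they leave parameter uncertainty open. This leads to the question studied here: *can a passive controller with continuous torques be as exact as a sliding mode?*

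The difficulty is already visible in the linear case. Removing a static error takes integral action, whereas a positive real impedance has finite static stiffness. Each existing approach gives up part of the objective. Relay springs and dampers are passive and exact, but discontinuous. Lee and Li [5] obtain passivity and asymptotic coordination under external forces, using force measurements and a model. Continuous sliding-mode algorithms [6], [7] reject Lipschitz perturbations in FT, but carry no passivity guarantee. Recent adaptive variants [8], [9] steer the error into a prescribed neighborhood of zero. The scheme in [10] regulates one robot with uncertain gravity in FT, using velocities, a regressor and, for general set points, an excitation condition. Energy tanks [11] enforce passivity by withdrawing the control action when an energy budget runs out, so they do not by themselves guarantee exactness.

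For revolute robots with exact position measurements and no delay, we answer the question as follows.

1. We give a position-only, model-free controller with continuous, bounded torques. It is passive for all forces, up to an arbitrarily small offset (Proposition 1).
2. It synchronizes the positions exactly in FT under bounded Lipschitz forces. This requires bounded velocities and a constraint force that eventually stays a margin below the coupling limit (Proposition 2).
3. If such forces are also passive and damping is added, it suffices that the environment force, corrected for the gravity error, eventually respects that margin (Proposition 3). This includes free motion with unknown gravity.
4. No causal controller that rejects a range of constant loads can dispense with the offset while keeping continuous torques. Nor can it be passive with bounded velocities and bounded, uniformly continuous torques under all piecewise constant loads (Proposition 4).

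Several ingredients are borrowed. The proxy comes from [12], the reduced inertia from [5], and the damping filter from [13]. The exponents are those of Levant's second-order differentiator [14], and our Lyapunov function follows the homogeneous cross-term method used in [10], [15]. The integrator is a variant of the conditioning in [16], and raising a gain until sliding occurs is standard [17]. The new point is an energy estimate showing that the total energy injected by the integral action stays small however often the gain is raised. It is combined with a global FT estimate for an unknown, time-varying inertia matrix under saturation.

Section II collects preliminaries, and Section III presents the model and the controller. Section IV proves the positive results and Section V the obstruction. Remarks and conclusions follow in Sections VI and VII.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $|\cdot|_1$, $|\cdot|_\infty$ for the usual $1$- and $\infty$-norms. Let $\lceil a\rfloor^p:=|a|^p\operatorname{sign}a$ and $\operatorname{sat}_K(a):=\max\{-K,\min\{K,a\}\}$. The set-valued map $\operatorname{Sign}$ equals $\operatorname{sign}$ away from zero, and $\operatorname{Sign}(0):=[-1,1]$. Scalar functions act on vectors element-wise. The index $i\in\{l,r\}$ labels the robots and $k\in\{1,\dots,n\}$ the joints. Differential relations hold almost everywhere.

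*Property (**P1**):* For $m\in\{2,3\}$, the difference $\lceil a\rfloor^m-\lceil b\rfloor^m$ has the sign of $a-b$. Its modulus lies between $\frac14$ and $1$ times $|a-b|(|a|+|b|)^{m-1}$. ◁

*Property (**P2**):* For $K>0$, the function

$$\omega(X,z):=\int_0^X\operatorname{sat}_K\big(\lceil v\rfloor^{1/3}-z\big)\,dv \tag{1}$$

is of class $\mathcal C^1$, and $|\partial_z\omega(X,z)-\partial_z\omega(X_0,z)|\le|X-X_0|$. If $|z|\le K$, the integrand equals $K\operatorname{sign}v$ for $|v|\ge8K^3$. Hence

$$K|X|-16K^4\le\omega\le K|X|,\qquad|\partial_z\omega|\le\min\{|X|,8K^3\}. \tag{2}$$

◁

We use three standard facts.

- A locally bounded differential inclusion with nonempty compact convex values, upper semicontinuous in the state and measurable in time, has local solutions. They continue as long as they remain bounded [18].
- If a function has a finite limit and a uniformly continuous derivative, then the derivative tends to zero (Barbalat's lemma [19]).
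- If $V\ge0$ is absolutely continuous and $\dot V\le-cV^p$, with $c>0$ and $0<p<1$, then $V(t)=0$ for all $t\ge V(0)^{1-p}/(c(1-p))$.

Solutions need not be unique. Our positive results hold for all of them.

## III. System Dynamics and Controller Design

The robots obey

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+\nabla U_i(q_i)=\tau_i+f_i,\qquad q_i\in\mathbb R^n. \tag{3}$$

The matrix $C_i$ is built from the Christoffel symbols, so $\dot M_i-2C_i$ is skew-symmetric. The external forces $f_i$ are measurable and locally bounded. The controller may use a nominal potential $\hat U_i$, and $\hat U_i=0$ is allowed. We put $\tilde U_i:=U_i-\hat U_i$.

*Assumption (**A1**):* There are $m_1,m_2>0$ with $m_1I\le M_i\le m_2I$. The functions $M_i$, $U_i$, $\hat U_i$ are $\mathcal C^2$ and bounded, with bounded first and second derivatives. ◁

This is the usual setting for revolute robots. The controller knows none of the bounds. The next two assumptions are used only where stated.

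*Assumption (**A2**):* The forces $f_i$ are bounded and globally Lipschitz in time on some half-line $[t^\circ,\infty)$. ◁

*Assumption (**A3**):* The forces are passive, that is, $\sup_{t\ge0}\int_0^t\sum_i\dot q_i^\top f_i<\infty$. ◁

### A. Error Dynamics

The torques are

$$\tau_l=\nabla\hat U_l(q_l)+b_l+u,\qquad\tau_r=\nabla\hat U_r(q_r)+b_r-u. \tag{4}$$

Here $u$ is the coupling force. The term $b_i$ is an optional damping with gain $D\ge0$:

$$b_i=-D\operatorname{sat}_1(\eta_i),\quad\eta_i=q_i-\vartheta_i,\quad\dot\vartheta_i=\eta_i,\quad\vartheta_i(0)=q_i(0). \tag{5}$$

Define

$$e:=q_l-q_r,\quad\Lambda:=(M_l^{-1}+M_r^{-1})^{-1},\quad h_i:=f_i+b_i-C_i\dot q_i-\nabla\tilde U_i .$$

Then $M_l\ddot q_l=h_l+u$ and $M_r\ddot q_r=h_r-u$. Therefore

$$\Lambda\ddot e+\tfrac12\dot\Lambda\dot e=u-\lambda,\qquad\lambda:=\Lambda\big(M_r^{-1}h_r-M_l^{-1}h_l\big)-\tfrac12\dot\Lambda\dot e. \tag{6}$$

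We call $\lambda$ the *constraint force*. On a synchronized motion, it is the force that a rigid link would exert. It is unknown to the controller.

### B. The Coupling

Choose a coupling limit $K>0$ and any $\varepsilon_0\in(0,1]$, $T_0>0$. The controller has a proxy $\theta\in\mathbb R^n$ and an integrator $z\in\mathbb R^n$, with $\theta(0)=e(0)$ and $z(0)=0$. Put

$$x:=e-\theta,\qquad y:=\lceil x/\varepsilon\rfloor^{1/3},\qquad\psi(y):=\lceil y\rfloor^2+\lceil y\rfloor^3 .$$

The coupling is

$$\begin{aligned}u&=-\operatorname{sat}_K(y-z),\\ \dot\theta&=\sqrt\varepsilon\,\psi(y)+w,\\ \dot z&\in-\varepsilon^{-1/4}\big(z+K\operatorname{Sign}(x)\big).\end{aligned} \tag{7}$$

The last equation keeps $|z|_\infty\le K$. Physically, a saturating spring joins $e$ to the proxy. The proxy yields when the spring is deflected, the integrator takes over the load, and $w$ leads the proxy back to zero.

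Time is divided into periods $[t_j,t_{j+1})$, with $t_0=0$. A counter $N$, initially zero, is constant in each period and determines

$$\varepsilon=4^{-N}\varepsilon_0,\qquad T=t_{j+1}-t_j=(N+1)T_0 .$$

Let $\gamma(\nu):=1-10\nu^3+15\nu^4-6\nu^5$. It decreases from $1$ to $0$ on $[0,1]$, and its first two derivatives vanish at both ends. Within a period,

$$w=\dot\xi,\qquad\xi(t):=\operatorname{sat}_1(\theta(t_j))\,\gamma\big((t-t_j)/T\big). \tag{8}$$

A period is *quiet* if $x\equiv0$ in it, and *active* otherwise. After a quiet period nothing is reset. At the end of an active period,

$$N^+=N+1,\qquad\theta^+=\theta+\tfrac34x. \tag{9}$$

This divides both $x$ and $\varepsilon$ by four. Thus $y$, $z$ and $u$ do not jump.

## IV. Achieving Exact Finite-Time Synchronization

### A. Passivity

Define the energy, which is bounded below by **A1**,

$$\mathcal H:=K|e|_1+\sum_i\Big(\tfrac12\dot q_i^\top M_i\dot q_i+\tilde U_i+D\sum_k\int_0^{\eta_{ik}}\operatorname{sat}_1(v)\,dv\Big).$$

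Define also the offset

$$\beta:=16nK^4\varepsilon_0+32nK^3(1+4K)T_0\sqrt{\varepsilon_0},$$

which tends to zero with $\varepsilon_0$.

**Proposition 1.** *Let **A1** hold, and control (3) by (4), (5), (7)–(9). For all initial positions and velocities and all forces, the solutions exist on $[0,\infty)$. Moreover:*

*A. The torques are continuous in time, and $|\tau_i|_\infty\le K+D+\sup|\nabla\hat U_i|_\infty$.*

*B. For every $t\ge0$,*

$$\mathcal H(t)+D\sum_i\int_0^t\eta_i^\top\operatorname{sat}_1(\eta_i)\le\mathcal H(0)+\beta+\int_0^t\sum_i\dot q_i^\top f_i. \tag{10}$$

*In particular, $e$ and $\dot q_i$ are bounded under **A3**.* ◁

**Proof.** The torques are bounded as stated, so the velocities are bounded on bounded intervals. With $s:=\dot e-w$ we have $\dot x=s-\sqrt\varepsilon\,\psi(y)$. Since $|\psi(y_k)|\ge|x_k|/\varepsilon$ and $\varepsilon\le1$,

$$\tfrac{d}{dt}|x_k|\le|s_k|-|x_k|. \tag{11}$$

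Hence no state escapes in finite time. Each period lasts at least $T_0$, so the solutions are global. The torques do not jump at resets, and Conclusion A follows.

For Conclusion B, define

$$W:=\varepsilon\sum_k\big[\omega(x_k/\varepsilon,z_k)+16K^4\big],\qquad\Theta:=|\theta-\xi|_1+|\xi|_1,\qquad P:=W+K\Theta .$$

By (2), $W\ge K|x|_1$. Also $\Theta\ge|\theta|_1$, so $P\ge K|e|_1$. Initially, $P(0)=K|e(0)|_1+16nK^4\varepsilon_0$.

*Within a period.* We have $\nabla_xW=-u$ and $|\dot z_k|\le2K\varepsilon^{-1/4}$. Let $\chi(t)=1$ if $x(t)\ne0$, and $\chi(t)=0$ otherwise. Then (2) gives

$$\dot W\le-u^\top\dot x+16nK^4\sqrt\varepsilon\,\chi .$$

Each $|\xi_k|$ is nonincreasing, so $\dot\Theta\le\sqrt\varepsilon\,|\psi(y)|_1-|w|_1$. Using $\dot e=\dot x+\sqrt\varepsilon\,\psi(y)+w$ and $u^\top w\le K|w|_1$, we obtain

$$u^\top\dot e+\dot P\le\sqrt\varepsilon\sum_k\big[u_k\psi(y_k)+K|\psi(y_k)|\big]+16nK^4\sqrt\varepsilon\,\chi .$$

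If $|y_k|\ge2K$, then $u_k=-K\operatorname{sign}y_k$ and the bracket vanishes. Otherwise it is at most $2K\psi(2K)\chi$. Therefore

$$u^\top\dot e+\dot P\le8nK^3(1+4K)\sqrt\varepsilon\,\chi. \tag{12}$$

*Between periods.* At both ends of a period, $\Theta=|\theta|_1$. The reset (9) lowers $W$ by $\frac34W$. It raises $K|\theta|_1$ by at most $\frac34K|x|_1\le\frac34W$. Thus $P$ never jumps upward.

*Summation.* Each value of $N$ is used in at most one active period. Hence

$$\int_0^\infty\sqrt\varepsilon\,\chi\le T_0\sqrt{\varepsilon_0}\sum_{N\ge0}(N+1)2^{-N}=4T_0\sqrt{\varepsilon_0}.$$

Integrating (12) now yields

$$\int_0^tu^\top\dot e\le K|e(0)|_1-K|e(t)|_1+\beta. \tag{13}$$

Finally, skew-symmetry and $\dot\eta_i=\dot q_i-\eta_i$ give

$$\tfrac{d}{dt}\big(\mathcal H-K|e|_1\big)=u^\top\dot e+\sum_i\big(\dot q_i^\top f_i-D\eta_i^\top\operatorname{sat}_1(\eta_i)\big).$$

Together with (13), this proves (10). □

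### B. The Fast Loop

In each period, the variables $(x,s,z)$ satisfy

$$\begin{aligned}\dot x&=s-\sqrt\varepsilon\,\psi(y),\\ \Lambda\dot s+\tfrac12\dot\Lambda s&=-\operatorname{sat}_K(y-z)-\varphi,\\ \dot z&\in-\varepsilon^{-1/4}\big(z+K\operatorname{Sign}(x)\big),\end{aligned} \tag{14}$$

with $\varphi:=\lambda+\Lambda\dot w+\frac12\dot\Lambda w$. In the next lemma, $\Lambda$ and $\varphi$ are arbitrary functions of time.

**Lemma 1.** *Given $n,K,m_1,m_2,L>0$ and $\mu\in(0,K]$, there are $\varepsilon^*\in(0,1]$ and $c^*>0$ with the following property. Let $\varepsilon\le\varepsilon^*$. Let $\Lambda=\Lambda^\top$ and $\varphi$ be Lipschitz on $[t_a,t_b]$, with*

$$\tfrac12m_1I\le\Lambda\le\tfrac12m_2I,\quad\|\dot\Lambda\|\le L,\quad|\varphi|_\infty\le K-\mu,\quad|\dot\varphi|\le L .$$

*Then every solution of (14) with $|z(t_a)|_\infty\le K$ satisfies $(x,s,z-\varphi)(t)=0$ for all $t\in[t_a,t_b]$ such that*

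$$t-t_a\ge c^*\big(|s(t_a)|+|x(t_a)|^{1/2}+\varepsilon^{1/4}\big).$$

*If $(x,s,z-\varphi)$ vanishes at $t_a$, then it vanishes throughout $[t_a,t_b]$.* ◁

**Proof.** Put $\kappa:=\varepsilon^{1/4}$, $X:=x/\varepsilon=\lceil y\rfloor^3$ and $S:=s/\sqrt\varepsilon$. A prime denotes differentiation with respect to $(t-t_a)/\sqrt\varepsilon$. With $\Phi:=\operatorname{sat}_K(y-z)+\varphi$, system (14) becomes

$$X'=S-\psi(y),\qquad\Lambda S'+\tfrac12\Lambda'S=-\Phi,\qquad z'\in-\kappa\big(z+K\operatorname{Sign}(y)\big). \tag{15}$$

Moreover, $\|\Lambda'\|\le L\kappa^2$ and $|\varphi'|\le L\kappa^2$.

Below, $c$ and $\bar c$ are positive constants that may change from line to line. They depend only on $n,K,m_1,m_2,L,\mu$. So do the constants implied by $O(\cdot)$ and by $\asymp$, which denotes a two-sided bound. We take $\kappa$ below finitely many thresholds depending on the same data, and this defines $\varepsilon^*$.

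*Step 1: reaching a bounded set.* Let

$$E:=\tfrac12S^\top\Lambda S+\sum_k\big[\omega(X_k,z_k)+16K^4+\varphi_kX_k\big].$$

By (2), each bracket lies between $\mu|X_k|$ and $2K|X_k|+16K^4$. Along (15),

$$E'\le-\Phi^\top\psi(y)+\bar c+L\kappa^2|X| .$$

If $|y_k|\ge2K$, then $\Phi_k\operatorname{sign}y_k\ge\mu$. Since $|X|\le|\psi(y)|_1$, for small $\kappa$ we get

$$E'\le-\tfrac\mu2|\psi(y)|_1+\bar c .$$

Let $\hat S:=S/\sqrt{1+|S|^2}$. From $|S'|\le\bar c(1+|S|)$ we get $|\hat S'|\le\bar c$. Also $S^\top\hat S\ge|S|-1$. Thus

$$(X^\top\hat S)'\ge|S|-1-\bar c\,|\psi(y)|_1 .$$

For a small fixed $\alpha_1>0$, the function $E_1:=1+E-\alpha_1X^\top\hat S$ therefore satisfies

$$E_1\asymp1+|X|+|S|^2,\qquad E_1'\le-c(|X|+|S|)+\bar c .$$

Hence there is a constant $R\ge1+16nK^4$ such that $E_1'\le-c\sqrt{E_1}$ whenever $E_1\ge R$. The inequality $E_1\le R$ is reached and then persists. In the original time, this takes at most

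$$\bar c\sqrt{\varepsilon E_1(t_a)}\le\bar c\big(\sqrt\varepsilon+|x(t_a)|^{1/2}+|s(t_a)|\big).$$

If $x(t_a)=s(t_a)=0$, it holds from the start. From now on, $y$ and $S$ are bounded independently of $\varepsilon$.

*Step 2: shifted variables.* Define

$$\zeta:=z-\varphi,\quad p:=y-\zeta,\quad\tilde X:=X-\lceil\zeta\rfloor^3,\quad\tilde S:=S-\psi(\zeta),\quad\Delta:=\psi(y)-\psi(\zeta),$$

$$\rho:=|p|+|\zeta|+|\tilde S|^{1/2},\qquad Q:=\sum_kp_k^2\big(|y_k|+|\zeta_k|\big).$$

All of these quantities are bounded. We have $\Phi_k=\operatorname{sat}_K(p_k-\varphi_k)+\varphi_k$. This has the sign of $p_k$, and $\min\{|p_k|,\mu\}\le|\Phi_k|\le|p_k|$. Thus $|\Phi_k|\asymp|p_k|$. Property **P1** gives

$$\Phi^\top\Delta\ge cQ,\qquad|\Delta|^2+|\tilde X^\top\Phi|\le\bar c\rho Q,\qquad|\tilde X|\le\bar c\rho^3,\qquad|p|^3\le\bar cQ. \tag{16}$$

Since $|\zeta'|\le\bar c\kappa$, system (15) implies

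$$\tilde X'=\tilde S-\Delta+O(\kappa\rho^2),\qquad\Lambda\tilde S'+\tfrac12\Lambda'\tilde S=-\Phi+O(\kappa\rho). \tag{17}$$

*Step 3: shifted energy.* Let $V_0:=\frac12\tilde S^\top\Lambda\tilde S+\sum_kG_k$, where

$$G_k:=\int_{\lceil\zeta_k\rfloor^3}^{X_k}\big[\operatorname{sat}_K(\lceil v\rfloor^{1/3}-z_k)+\varphi_k\big]\,dv .$$

The integrand is nondecreasing and vanishes at the lower limit. Hence $G_k\le|\Phi_k||\tilde X_k|\le\bar c\rho^4$. Substituting $v=(\zeta_k+\nu p_k)^3$ gives

$$G_k\ge c\,p_k^2\int_0^1\nu(\zeta_k+\nu p_k)^2\,d\nu\ge\tfrac{c}{36}\,p_k^4 .$$

By **P2**, $G_k$ is a $\mathcal C^1$ function of $(X_k,z_k,\varphi_k)$, and

$$G_k'=\Phi_k(\tilde S_k-\Delta_k)+O(\kappa|\tilde X_k|).$$

With (16) and (17), this yields

$$V_0'\le-cQ+\bar c\kappa\rho^3. \tag{18}$$

*Step 4: the integrator.* If $|p_k|<|\zeta_k|$, then $y_k$ has the sign of $\zeta_k$. In that case, for small $\kappa$,

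$$|\zeta_k|'\le-\kappa\big(K+|\zeta_k|-|\varphi_k|\big)+L\kappa^2\le-\kappa\mu/2 .$$

Otherwise $|\zeta_k|\le|p_k|$. In both cases,

$$(\zeta_k^4)'\le-2\mu\kappa|\zeta_k|^3+\bar c\kappa|p_k|^3 .$$

By (16), $\rho^3\le\bar c\,(Q+|\zeta|^3+|\tilde S|^{3/2})$. Consequently,

$$\Big(\sum_k\zeta_k^4\Big)'\le-c\kappa\rho^3+\bar c\kappa\big(Q+|\tilde S|^{3/2}\big).$$

Put $V_1:=V_0+A\sum_k\zeta_k^4$. First fix $A\ge1$ large enough to dominate the last term of (18). Then take $\kappa$ small enough to absorb the term in $A\kappa Q$. We obtain

$$V_1\asymp\rho^4,\qquad V_1'\le-cQ-c\kappa\rho^3+\bar c\kappa|\tilde S|^{3/2}. \tag{19}$$

*Step 5: a strict Lyapunov function.* The cross term $Y:=\tilde X^\top\Lambda\tilde S$ satisfies $|Y|\le\bar c\rho^5$. By (16), (17) and Young's inequality applied to $|\Delta||\tilde S|$,

$$Y'\ge c|\tilde S|^2-\bar c\rho Q-\bar c\kappa\rho^4 .$$

Let $V:=V_1^{5/4}-\alpha_2Y$, with $\alpha_2>0$ small and independent of $\kappa$. Then $V\asymp\rho^5$. Since $V_1^{1/4}\asymp\rho$, the negative terms of (19) absorb the last two terms of $Y'$. Thus

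$$V'\le-c\kappa\rho^4-c|\tilde S|^2+\bar c\kappa\rho|\tilde S|^{3/2}.$$

By Young's inequality, the last two terms add up to at most $\bar c\kappa^4\rho^4$. For small $\kappa$ we conclude that

$$V'\le-c\kappa V^{4/5}.$$

The function $V$ is absolutely continuous in time and bounded. It therefore vanishes within $\bar c/\kappa$ units of scaled time, which is $\bar c\,\varepsilon^{1/4}$ in the original time, and it remains zero. Finally, $V=0$ is equivalent to $(x,s,z-\varphi)=0$. Both claims follow. □

### C. Synchronization in Contact

The next result does not require passive forces, so the human may keep doing work.

**Proposition 2.** *Let **A1** and **A2** hold. Consider any closed-loop solution with bounded velocities and*

$$\limsup_{t\to\infty}|\lambda(t)|_\infty<K. \tag{20}$$

*Then:*

*A. The counter $N$ changes only finitely many times.*

*B. There is $t^*<\infty$ such that $q_l(t)=q_r(t)$ for all $t\ge t^*$. From then on, $u$ is Lipschitz and equals $\lambda$, and the common position $q$ obeys the rigid-link equation*

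$$(M_l+M_r)\ddot q+(C_l+C_r)\dot q+\nabla(\tilde U_l+\tilde U_r)=f_l+f_r+b_l+b_r. \tag{21}$$

◁

**Proof.** On $[t^\circ,\infty)$ the torques, forces and velocities are bounded, and hence so are the accelerations. By **A1** and **A2**, the functions $h_i$, $\Lambda$, $\dot\Lambda$ and $\lambda$ are bounded and globally Lipschitz there. The signal $s=\dot e-w$ is bounded. By (11), and because resets shrink $x$, so is $x$.

Suppose that $N\to\infty$. Then $\varepsilon\to0$ and $T\to\infty$. By (8), the functions $w$, $\dot w$, $\ddot w$ are $O(1/T)$. Together with (20), this shows that all sufficiently late periods satisfy the hypotheses of Lemma 1, with the same $\mu$ and $L$.

The settling time in Lemma 1 is bounded uniformly over these periods, while their length tends to infinity. Hence one of them ends with $(x,s,z-\varphi)=0$. The signals $w$ and $\dot w$ vanish at every $t_j$, so $s$ and $\varphi$ are continuous there. A reset with $x=0$ does not move $\theta$. The next period thus starts with $(x,s,z-\varphi)=0$, and by Lemma 1 it is quiet. By induction all later periods are quiet, which contradicts $N\to\infty$. This proves Conclusion A.

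Consequently, $x\equiv0$ from some time on. Then $e=\theta$ and $\dot\theta=w$, so

$$\theta(t_{j+1})=\theta(t_j)-\operatorname{sat}_1(\theta(t_j)).$$

This recursion reaches zero in finitely many steps. Afterwards $w\equiv0$ and $e\equiv0$. Since $y=0$ and $\varepsilon$ is constant, $u=z$ is Lipschitz. Equation (6) gives $u=\lambda$, and adding the two equations (3) gives (21). □

### D. Passive Forces and Unknown Gravity

For passive forces, the hypotheses on the velocities and on $\lambda$ follow from a static inequality.

**Proposition 3.** *Let **A1**–**A3** hold, let $D>0$, and suppose that*

$$\limsup_{t\to\infty}\big|f_r-\nabla\tilde U_r(q_r)\big|_\infty<K. \tag{22}$$

*Then, from any initial positions and velocities, Conclusions A and B of Proposition 2 hold and $\dot q_i\to0$. In particular, this is so in free motion whenever $K>\sup|\nabla\tilde U_r|_\infty$.* ◁

**Proof.** By (10), the velocities are bounded and $\eta_i^\top\operatorname{sat}_1(\eta_i)$ is integrable. From $\dot\eta_i=\dot q_i-\eta_i$, the functions $\eta_i$, $\dot\eta_i$, $\ddot\eta_i$ are bounded on $[t^\circ,\infty)$. Barbalat's lemma gives first $\eta_i\to0$ and then $\dot\eta_i\to0$. Hence $\dot q_i\to0$ and $b_i\to0$.

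The momentum $\sum_iM_i\dot q_i$ tends to zero. Its derivative $\sum_i(h_i+\dot M_i\dot q_i)$ is Lipschitz on $[t^\circ,\infty)$. Barbalat's lemma therefore gives $h_l+h_r\to0$.

Since $\Lambda M_r^{-1}=I-\Lambda M_l^{-1}$, we can write

$$\lambda=h_r-\Lambda M_l^{-1}(h_l+h_r)-\tfrac12\dot\Lambda\dot e .$$

Thus $\lambda-(f_r-\nabla\tilde U_r)\to0$. So (22) implies (20), and Proposition 2 applies. □

## V. The Price of Exactness

Our controller needs an offset $\beta>0$, and its gain has no bound that is valid for all forces. We now show that both features belong to the problem itself.

A *load* is a piecewise constant function $F(t)$, with finitely many jumps in each bounded interval, applied as $f_l=F$ and $f_r=-F$. It supplies the power $F^\top\dot e$. A passive teleoperator keeps $\int_0^tF^\top\dot e$ bounded below.

In this section a controller is any causal rule. It may use the exact model, any measurements and unlimited memory. We fix the initial condition and require only that trajectories can be built step by step:

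- A trajectory on $[0,t]$ extends to $[0,\infty)$ under any continuation of the load.
- A function whose restrictions to all intervals $[0,t]$ are trajectories is itself a trajectory.

The controller *rejects* a set $\mathcal F\subset\mathbb R^n$ if $e\to0$ and $\dot e\to0$ under every eventually constant load with values in $\mathcal F$. Finite-time convergence is not required.

**Proposition 4.** *Let **A1** hold, and let a controller reject a segment $\mathcal F=[F_1,F_2]$ with $F_1\ne F_2$.*

*A. There are a load with values in $\mathcal F$ and a trajectory with the following property. If its velocities are bounded and its torques are bounded and uniformly continuous, then*

$$\liminf_{t\to\infty}\int_0^tF^\top\dot e=-\infty .$$

*B. Suppose that $F_1=0$, that the torques are continuous, and that $e\equiv0$ on some trajectory with zero load. Then some load and trajectory give $\int_0^\infty F^\top\dot e<0$.* ◁

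**Proof.** By (3), $\ddot e=g+\Lambda^{-1}F$, where

$$g:=M_l^{-1}(\tau_l-\nabla U_l-C_l\dot q_l)-M_r^{-1}(\tau_r-\nabla U_r-C_r\dot q_r).$$

Let $F_j$, $j\ge1$, alternate between $F_1$ and $F_2$. Put $\bar F:=(F_1+F_2)/2$, $\delta_j:=F_{j+1}-F_j$ and $\ell_j:=j^{-1/2}$.

We build the load recursively, starting with $j=1$. Hold $F_j$ for at least one time unit, until a time $\sigma_j$ such that

$$|e|+|\dot e|\le\ell_j^3\quad\text{on }[\sigma_j-\ell_j,\sigma_j].$$

Such a time exists because the controller rejects $\mathcal F$. Apply $\bar F$ on $[\sigma_j,\sigma_j+\ell_j)$, and then switch to $F_{j+1}$.

Suppose the resulting trajectory has bounded velocities and bounded, uniformly continuous torques. Then $g$ and $\Lambda^{-1}$ are uniformly continuous. On $[\sigma_j-\ell_j,\sigma_j+\ell_j]$, the oscillation of $g+\Lambda^{-1}F_j$ is therefore $o(1)$ as $j\to\infty$. On the first half of this interval the function equals $\ddot e$, whose mean there is $O(\ell_j^2)$. So the function is $o(1)$ on the whole interval.

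On the second half, it follows that $\ddot e=\frac12\Lambda^{-1}(\sigma_j)\delta_j+o(1)$. Hence

$$e(\sigma_j+\ell_j)=\tfrac14\ell_j^2\,\Lambda^{-1}(\sigma_j)\delta_j+o(\ell_j^2).$$

The work done by the load over one cycle is

$$\begin{aligned}\int_{\sigma_j}^{\sigma_{j+1}}F^\top\dot e&=(\bar F-F_{j+1})^\top e(\sigma_j+\ell_j)+O(\ell_j^3)\\&=-\tfrac18\ell_j^2\,\delta_j^\top\Lambda^{-1}(\sigma_j)\delta_j+o(\ell_j^2).\end{aligned}$$

Now $\Lambda^{-1}\ge(2/m_2)I$, $|\delta_j|=|F_2-F_1|>0$ and $\sum_j\ell_j^2=\infty$. This proves Conclusion A.

For Conclusion B, follow the unloaded synchronized trajectory on $[0,1]$, where $g=0$. Then apply $F_2/2$. By continuity of $g$,

$$e(1+\ell)=\tfrac14\ell^2\Lambda^{-1}(1)F_2+o(\ell^2)\quad\text{as }\ell\downarrow0 .$$

Fix $\ell>0$ with $F_2^\top e(1+\ell)>0$, and apply $F_2$ from time $1+\ell$ on. Since $e\to0$, the total work is $-\frac12F_2^\top e(1+\ell)<0$. □

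## VI. Additional Remarks

*Remark 1.* The threshold in (20) is sharp up to the case of equality. By (6), any coupling in (4) that keeps $e\equiv0$ has $u=\lambda$. If $|u|_\infty\le K$, this forces $|\lambda|_\infty\le K$. ◁

*Remark 2.* With $D>0$ and $\hat U_i=U_i$, our controller rejects the open cube $|F|_\infty<K$. Indeed, for an eventually constant load, (10) bounds $(K-|F|_\infty)|e|_1$. Then **A3** holds and Proposition 3 applies.

Under the same choice of $\hat U_i$, a synchronized rest state has $\mathcal H=0$. Proposition 4.B thus shows that (10) cannot hold with $\beta=0$ for any controller with continuous torques that rejects this cube and preserves that state.

The term $K|e(0)|_1$ cannot be reduced either. Any controller that rejects the load $K'\operatorname{sign}e(0)$, with $K'<K$, must deliver the work $K'|e(0)|_1$ against it. ◁

*Remark 3.* Known bounds give a uniform settling time. Suppose that $|\dot q_i|\le\bar v$, $|f_i|+|\dot f_i|\le\bar f$ and $|\lambda|_\infty\le K-\mu$ for all $t\ge0$. Take $T_0$ large and $\varepsilon_0$ small in terms of these bounds, $K$, $D$ and the constants in **A1**. The proof of Proposition 2 then applies from the first period, which is the only one that can be active. This gives

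$$t^*\le T_0\big(3+2|e(0)|_\infty+4\bar vT_0\big).$$

◁

*Remark 4.* With $D=0$ and exact gravity compensation, (21) shows that the operator feels only the environment and the rigid-body dynamics of the two robots. A gravity error appears as an extra force, because position measurements cannot distinguish it from an external one. Unlike in [1], the common velocity is not claimed to vanish in finite time. ◁

*Remark 5.* The test that defines a quiet period presumes exact measurements. Noise would make every period active, so an implementation needs a tolerance or a cap on $N$. With $N$ frozen, Lemma 1 still applies, and (12) limits the generated power to $8nK^3(1+4K)\sqrt\varepsilon$. However, the torques are then uniformly continuous whenever the velocities are bounded, so Proposition 4.A applies. We do not analyze noise or sampling, and we report no simulations or experiments. ◁

## VII. Conclusion

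Without delay and with exact position measurements, a passive controller with continuous torques can reproduce a rigid link after a finite transient. It needs no model, and it works for bounded Lipschitz forces as long as the velocities are bounded and the constraint force keeps a margin below the coupling limit. This settles the position-synchronization part of the uncertainty problem left open in [1], and extends FT synchronization from free motion to contact. The cost is an arbitrarily small energy offset and a gain that suitable forces can keep raising, and Proposition 4 shows that costs of this kind cannot be avoided. The accuracy attainable under noise, sampling and delay remains open.
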